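\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\hypersetup{colorlinks,citecolor=black,linkcolor=black,urlcolor=black}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{fact}{Fact}
\setcitestyle{round}

\begin{document}

\title{Serial Dictatorships and Minimax Justified Envy\\ in One-to-One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How little justified envy can a Pareto efficient mechanism guarantee? I study this question for every profile of strict priorities, with $n$ agents and $n$ unit-capacity objects, all acceptable. Let $A$ be the amount by which the largest sum of priority ranks in a matching exceeds the average sum. The best serial dictatorship has exactly $A$ cases of justified envy at its worst preference profile, and its order is computable in polynomial time. No deterministic, group strategyproof and efficient mechanism guarantees fewer than $A-\sqrt{8nA}-7n$. Even without incentive constraints, some profile forces $cA-Cn$ cases on every efficient matching, for absolute constants $c,C>0$. Against an unknown prior that treats objects symmetrically, the Kemeny order is asymptotically minimax among all lotteries over group strategyproof and efficient mechanisms, provided its average Kendall distance to the priorities grows faster than $n\log^3 n$. Under both criteria, top trading cycles can be worse by a factor of order $n$.

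\medskip
\noindent\textbf{Keywords:} Serial dictatorship, justified envy, minimax, trading cycles, assignment problem, Kemeny's rule.

\medskip
\noindent\textbf{JEL Codes:} C78, D47, D61, D71.
\end{abstract}

\newpage
\section{Introduction}

A planner who allocates objects efficiently must sometimes violate priorities. Some agent will prefer an object that went to someone with a weaker claim to it, and will then have \textit{justified envy} \citep{roth1982,as2003}. The planner usually knows the priorities when she selects a mechanism, but not the preferences. She would like to know how much justified envy her priorities make unavoidable, and which mechanism holds it to that level.

The standard recommendation is top trading cycles (TTC). In one-to-one markets, no strategyproof and efficient mechanism improves on its justified envy at one profile without worsening it at another \citep{acprt2020}. This property does not say how much justified envy TTC creates. \citet{hamdan2026a} takes up the quantitative question for serial dictatorship (SD). He shows that when agents share a uniformly drawn preference ranking, the best serial order is the Kemeny ranking of the priorities, and he asks what changes if preferences are chosen adversarially or if the order may adapt to earlier choices. Behind these questions lies a larger one: how much fairness does the planner give up by using SD at all?

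This paper shows that, in terms of guarantees, she gives up very little. All results concern $n$ agents and $n$ unit-capacity objects, with every object acceptable, and they hold for each profile of strict priorities.

I begin with the worst case over preferences. Give rank $1$ to the agent with the highest priority for an object and rank $n$ to the agent with the lowest. Define the \textit{rank excess} $A$ as the largest sum of ranks over all matchings, minus the average sum. The smallest worst-case number of justified envy cases that any SD can achieve is exactly $A$. An optimal order sorts agents by their dual variables in the assignment problem that defines $A$ (Proposition~\ref{prop:dual}).

The first main result compares this SD with every deterministic mechanism that is group strategyproof and efficient. This class contains TTC, sequential dictatorships, and all hierarchical exchange and trading cycles mechanisms. Each of them has at least $A-\sqrt{8nA}-7n$ cases at some profile (Theorem~\ref{thm:gsp}). Hence a fixed serial order is asymptotically minimax in this class whenever $A/n\to\infty$. That condition cannot be dropped.

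The second removes incentive constraints. There is always a preference profile at which \textit{every} efficient matching has at least $cA-Cn$ cases, for absolute constants $c,C>0$ (Theorem~\ref{thm:all}). Up to a constant factor and a constant number of cases per agent, the rank excess therefore measures the conflict between efficiency and fairness itself.

The third concerns a planner who knows only that the distribution of preferences treats objects symmetrically. Let $\kappa$ be the average Kendall distance from the Kemeny ranking to the priorities. SD in the Kemeny order has at most $\kappa$ expected cases under every such distribution. I construct a distribution under which every group strategyproof and efficient mechanism has at least $(1-o(1))\kappa$, provided $\kappa$ grows faster than $n\log^3 n$ (Theorem~\ref{thm:kemeny}).

The intuition for Theorems~\ref{thm:gsp} and~\ref{thm:kemeny} is that a mechanism can decide who controls an object, but it cannot stop that agent from trading the object for one at which his priority is low. Under suitable preferences, trade takes place in short phases, and agents envy nearly everyone served before them. The mechanism then acts much like a dictatorship whose order is chosen as it runs, and choosing the order in this way gains little.

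\bigskip
\noindent\textbf{Related Literature.} The closest work is \citet{hamdan2026a}, from which I take the objective and the link with \citet{kemeny1959}. That paper optimizes over fixed serial orders for a known distribution. Proposition~\ref{prop:dual} solves its worst-case problem for unit capacities, and the theorems compare SD with mechanisms outside that family. The minimality results for TTC in \citet{acprt2020} and \citet{dogan2022} compare mechanisms profile by profile, so they are compatible with TTC having a poor guarantee.

\citet{che2026} show that when preferences and priorities are both uniformly random, TTC has asymptotically the same incidence of justified envy as random SD. Their explanation, that priorities are lost in trade, underlies the intuition above. My bounds hold for each priority profile and for a whole class of mechanisms, but use least favorable preferences. \citet{kuwahara2026} find the exact minimax number of blocking pairs under group strategyproofness when both sides report rankings. Their worst case ranges over both sides, so their value depends only on market size. Here the mechanism may be tailored to known priorities.

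\citet{ergin2002} characterizes the priorities under which efficiency never conflicts with fairness, and \citet{kesten2006} characterizes those under which TTC is always fair. Theorem~\ref{thm:all} is a quantitative counterpart of Ergin's result. \citet{hamdan2026b} measures the conflict differently, by the severity of a single violation.

On the technical side, I rely on the characterization of \citet{pycia2017}, which extends \citet{papai2000}; see also \citet{bade2020}. Clearing cycles along a single chain of requests follows \citet{as1999}, and revealing random preferences along such a chain follows \citet{knuth1996}.

\bigskip
\noindent\textbf{Outline.} Section~\ref{sec:model} sets up the model and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:results} states the results, which Section~\ref{sec:discussion} discusses. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

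There is a set $I$ of $n\ge2$ agents and a set $S$ of $n$ objects, each with one copy. Each object $s$ has a strict priority order $\succ_s$ over $I$. Write $r_s(i)\in\{1,\dots,n\}$ for the rank of $i$ in $\succ_s$, where $1$ is the highest priority. Priorities are fixed and known. A profile $P=(P_i)_{i\in I}$ gives each agent a strict ranking of $S$. All profiles are possible, and all objects are acceptable.

A matching is a bijection $\mu:I\to S$. It is \textit{efficient} if no other matching makes every agent weakly better off. Agent $j$ \textit{envies} $i$ if $\mu(i)\,P_j\,\mu(j)$, and this is a case of \textit{justified envy} if also $j\succ_{\mu(i)}i$. Let $N(\mu,P)$ be the number of cases, which is also the number of blocking pairs.

A mechanism $\varphi$ maps profiles to matchings. It is deterministic and may depend on the priorities in any way. It is efficient if all its outcomes are. It is \textit{group strategyproof} if no coalition can misreport so that all its members are weakly better off and one is strictly better off. For an ordering $\rho$ of the agents, $\SD_\rho$ lets $\rho(1),\dots,\rho(n)$ take their favorite remaining objects in turn. It has both properties. So does TTC, in which objects point to their highest-priority remaining agents, agents point to their favorite remaining objects, and cycles are executed repeatedly.

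The \textit{guarantee} of a mechanism is
\[
W(\varphi)=\max_P N(\varphi(P),P).
\]
I also consider expected justified envy under priors over profiles. A prior is \textit{neutral} if it is unchanged when the same permutation of objects is applied to every agent's ranking. Neutrality allows any degree of correlation across agents.

Two statistics of the priorities will matter. The \textit{rank excess} is
\[
A=\max_{\nu}\sum_{i\in I} r_{\nu(i)}(i)-\frac{n(n+1)}2,
\]
where $\nu$ ranges over matchings. The subtracted term is the average of the sum over all matchings. The \textit{Kemeny score} is
\[
\kappa=\min_\rho\kappa(\rho),\qquad
\kappa(\rho)=\frac1n\sum_{s\in S}\sum_{t<t'}\one[\rho(t')\succ_s\rho(t)],
\]
and a minimizer is a \textit{Kemeny order}. Both statistics lie between $0$ and $n^2/2$.

\section{Examples}\label{sec:examples}

The first example shows that a small disagreement among priorities can be very costly under TTC.

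\begin{example}[One Favored Agent per Object]\label{ex:ttc}
Let $n$ be even, $I=\{1,\dots,n\}$ and $S=\{s_1,\dots,s_n\}$. Object $s_h$ ranks agent $h$ first and the other agents in increasing order of index.
\end{example}

Under SD in the order $1,\dots,n$, only agent $h$ can have justified envy at $s_h$. There are therefore at most $n$ cases at any profile.

Now group the agents into pairs $\{1,2\},\{3,4\},\dots$. Let each agent rank the objects of higher-indexed pairs first and his partner's object next. Under TTC every pair swaps. Each member of the pair $\{2h-1,2h\}$ is then justifiably envied by all $2h-2$ agents in lower pairs, for a total of $n(n-2)/2$ cases. With $1{,}000$ agents, SD never has more than $1{,}000$ cases, while TTC can have $499{,}000$.

The gap survives under a neutral prior. Arrange the objects uniformly at random into $n/2$ commonly ranked tiers of size two, and let each agent order each tier by an independent fair coin. Under TTC, each tier goes to the two agents its objects favor, and they swap with probability $1/4$. After a swap in tier $h$, each of the two is outranked on average by half of the $n-2h$ agents who envy him. The expected number of cases is $\sum_h (n-2h)/4=n(n-2)/16$.

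The second example shows that other mechanisms can improve on SD by a number of cases proportional to $n$.

\begin{example}[Acyclic Priorities]\label{ex:acyclic}
Let $n$ be even. Half of the objects rank the agents $1,2,3,4,\dots,n-1,n$. The other half rank them $2,1,4,3,\dots,n,n-1$.
\end{example}

Here $A=n/2$ and $\kappa=n/4$. These priorities are acyclic in the sense of \citet{ergin2002}, so deferred acceptance is efficient, group strategyproof, and free of justified envy. Any general lower bound in terms of $A$ or $\kappa$ must therefore allow an error of order $n$.

\section{Results}\label{sec:results}

\noindent\textbf{The best serial order.} By duality for the assignment problem \citep{kuhn1955}, there are numbers $(\alpha_i)_{i\in I}$ and $(\beta_s)_{s\in S}$ such that
\begin{equation}\label{eq:dual}
r_s(i)\le\alpha_i+\beta_s\ \text{ for all } i,s,
\qquad
\sum_i\alpha_i+\sum_s\beta_s=A+\frac{n(n+1)}2 .
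\end{equation}
A \textit{dual order} lists the agents by increasing $\alpha_i$, breaking ties arbitrarily. For instance, if some matching gives every agent an object at which his rank is worst, one can take $\beta=0$ and order the agents by their worst ranks.

\begin{proposition}\label{prop:dual}
Every order $\rho$ satisfies $W(\SD_\rho)\ge A$, and every dual order satisfies $W(\SD_\rho)=A$.
\end{proposition}

\begin{proof}
Fix $\rho$, and let $\nu$ attain the maximum in the definition of $A$. Let every agent rank the objects in the order $\nu(\rho(1)),\dots,\nu(\rho(n))$. Then SD selects $\nu$, and $i=\rho(t)$ is envied by all later agents. Of the $r_{\nu(i)}(i)-1$ agents who outrank $i$ at $\nu(i)$, at most $t-1$ come earlier. So at least $r_{\nu(i)}(i)-t$ agents justifiably envy $i$. Summing over $i$ gives $A$.

Now let $\rho$ be a dual order and take any profile. Suppose that $i=\rho(t)$ receives $s$, and let $J_i$ be the set of agents who justifiably envy him. Every $j\in J_i$ comes after $i$ and has $r_s(j)<r_s(i)\le\alpha_i+\beta_s$. Every $j$ among the first $t$ agents has $r_s(j)\le\alpha_j+\beta_s\le\alpha_i+\beta_s$. Since ranks at $s$ are distinct positive integers,
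\[
t+|J_i|\le\alpha_i+\beta_s .
\]
Summing over agents and using \eqref{eq:dual} gives $\sum_i|J_i|\le A$.
\end{proof}

\bigskip
\noindent\textbf{Group strategyproof mechanisms.} The lower bound in Proposition~\ref{prop:dual} uses identical preferences, under which TTC has no justified envy. Nevertheless, almost the same bound holds for TTC and every other mechanism in its class.

\begin{theorem}\label{thm:gsp}
For every priority profile, every group strategyproof and efficient mechanism $\varphi$ satisfies
\[
W(\varphi)\ \ge\ A-\sqrt{8nA}-7n .
\]
Thus, along any sequence of markets with $A/n\to\infty$, the best guarantee among these mechanisms is $(1-o(1))A$, and SD in a dual order is asymptotically minimax.
\end{theorem}

The proof builds a profile while the mechanism runs. Each agent is made to want the objects that are already gone, followed by his object in the matching that defines $A$. Left alone, the mechanism might arrange one long trading cycle, within which nobody envies anybody. To prevent this, an occasional agent is redirected so that he closes the current cycle. The term $\sqrt{8nA}$ balances the cost of these redirections against the length of the cycles.

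\bigskip
\noindent\textbf{All efficient mechanisms.} One might suspect that incentives are responsible for Theorem~\ref{thm:gsp}. The next result shows that they account for at most a constant factor and a term of order $n$.

\begin{theorem}\label{thm:all}
There are absolute constants $c,C>0$ such that, for every priority profile,
\[
cA-Cn\ \le\ \max_P\ \min_{\mu\text{ efficient at }P}N(\mu,P)\ \le\ A .
\]
\end{theorem}

The lower bound holds at one profile for all efficient matchings at once. It therefore applies to manipulable mechanisms and to random mechanisms that are efficient ex post. In the profile constructed, agents start from a common ranking, and each promotes the objects at which his own priority is low. A matching with little justified envy would have to withhold many of these objects from the agents who promote them, and two agents would then gain from a swap.

\bigskip
\noindent\textbf{Neutral priors.} The profiles behind Theorems~\ref{thm:gsp} and~\ref{thm:all} are tailored to the priorities. Under a neutral prior, no agent is more likely to want one object than another. The relevant statistic is then the Kemeny score.

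\begin{theorem}\label{thm:kemeny}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under every neutral prior, SD in a Kemeny order has at most $\kappa$ expected cases of justified envy.
\item There is an absolute constant $C$ with the following property. For every $n$ and $\varepsilon\in(0,1)$ there is a neutral prior $Q$ such that, for every priority profile and every group strategyproof and efficient mechanism $\varphi$,
\[
\E_Q N(\varphi(P),P)\ \ge\ (1-\varepsilon)\kappa-C\varepsilon^{-4}n\log^3n .
\]
\end{enumerate}
\end{theorem}

Since $Q$ does not depend on $\varphi$, the bound extends to lotteries over such mechanisms drawn independently of the reports. Letting $\varepsilon$ tend to zero slowly shows that, whenever $\kappa/(n\log^3n)\to\infty$, the minimax value over these lotteries and neutral priors is $(1-o(1))\kappa$.

The prior $Q$ is a perturbation of the baseline in \citet{hamdan2026a}. A common ranking is drawn uniformly, and all agents agree about any two objects that are more than $O(\varepsilon^{-4}\log^3n)$ places apart in it. Most agents have a mild taste for a sparse set of objects, which makes their choices unpredictable. A few follow the common ranking exactly, which keeps trading cycles short.

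\section{Discussion}\label{sec:discussion}

The usual case for SD rests on its simplicity, with fairness counted against it. In one-to-one markets, a planner who wants efficiency, group strategyproofness and a good guarantee on justified envy faces almost no such tradeoff, provided the priorities disagree enough. The required disagreement is modest. If $d$ is the average of $|r_s(i)-r_{s'}(i)|$ over $i$, $s$ and $s'$, then $A\ge\kappa\ge nd/4$.\footnote{Under identical and uniformly drawn preferences, $\SD_\rho$ has $\kappa(\rho)$ expected cases \citep[Theorem 1]{hamdan2026a}. So a dual order has $\kappa(\rho)\le A$. Next, the distance between $r_s(i)$ and the position of $i$ in a Kemeny order is at most the number of disagreements between the two orders that involve $i$. This distance therefore averages at most $2\kappa/n$, and the triangle inequality gives $d\le4\kappa/n$.} So $d\to\infty$ suffices for the asymptotic conclusion of Theorem~\ref{thm:gsp}, and $d/\log^3n\to\infty$ suffices for that of Theorem~\ref{thm:kemeny}.

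\bigskip
\noindent\textbf{Relationship with TTC.} TTC can be much fairer than SD at particular profiles. Under identical and uniformly drawn preferences, it has no justified envy, while the best SD has $\kappa$ expected cases. When $\kappa$ grows faster than $n\log^3n$, Theorem~\ref{thm:kemeny} shows that local differences in taste can remove almost all of this advantage. Example~\ref{ex:ttc} shows that, under either criterion, TTC can be worse than SD by a factor of order $n$.

\bigskip
\noindent\textbf{Computational considerations.} Finding a dual order requires solving one assignment problem, which takes polynomial time. A planner who already has a Kemeny order $\rho$ can also use it for both criteria, since $W(\SD_\rho)\le3A$. To see this, note that
\[
W(\SD_\rho)=\max_\nu\sum_{t<t'}\one[\rho(t')\succ_{\nu(\rho(t))}\rho(t)].
\]
Replacing $\rho$ with a dual order $\rho'$ changes this expression by at most the Kendall distance between the two orders. That distance is at most $\kappa(\rho)+\kappa(\rho')\le2A$.

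\bigskip
\noindent\textbf{Open questions.} The constants in Theorems~\ref{thm:all} and~\ref{thm:kemeny} are far too poor for numerical use; the proof of Theorem~\ref{thm:all} gives $c$ of order $10^{-9}$. I do not know the best $c$, or whether the logarithms in Theorem~\ref{thm:kemeny} are needed. It is also open whether the leading constants in Theorems~\ref{thm:gsp} and~\ref{thm:kemeny} survive under individual strategyproofness. Finally, the proofs use unit capacities, and I make no claim about schools with many seats.

\newpage
\section{Appendix}

I use one standard tail bound. If $X$ is binomial or hypergeometric with mean $m>0$, then for $x\ge0$,
\begin{equation}\label{eq:tail}
\mathbb P[X\le m-x]\le\exp\left(-x^2/(2m)\right)
\end{equation}
\citep[Theorems 2.1 and 2.10]{jlr2000}.

\bigskip
\noindent\textbf{Running a mechanism in phases}

\medskip
Fix a group strategyproof and efficient mechanism $\varphi$. Group strategyproofness is equivalent to strategyproofness together with nonbossiness \citep{papai2000}. Thus each agent receives his favorite object from a \textit{menu} determined by the others' reports, and his report affects the matching only through the object he receives. Call this the \textit{menu property}.

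A partial matching $\sigma$ is \textit{secure} if $\varphi(P)$ contains $\sigma$ whenever every agent in $\sigma$ ranks his $\sigma$-object first. At such profiles, the menu property implies that the rest of the matching depends only on how the remaining agents rank the remaining objects. This defines a residual mechanism $\varphi_\sigma$, which inherits group strategyproofness and efficiency. At any profile where $\varphi(P)$ contains $\sigma$, the rest of $\varphi(P)$ is given by $\varphi_\sigma$, because moving assigned objects to the top of their holders' rankings changes nothing. The definitions immediately give:
\begin{itemize}
\item[(S)] Let $\tau$ and $\tau'$ be secure for $\varphi_\sigma$ and agree on any agents they share. Then $\tau\cup\tau'$ assigns no object twice, $\sigma\cup\tau$ is secure for $\varphi$, and $\tau'\setminus\tau$ is secure for $\varphi_{\sigma\cup\tau}$.
\end{itemize}
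Say that $i$ \textit{owns} $s$ if $\{(i,s)\}$ is secure. By (S), an object has at most one owner, and he continues to own it when other agents leave through secure partial matchings.

\citet{pycia2017} prove that every group strategyproof and efficient mechanism is a trading cycles mechanism. I need only the following description of the first round of such a mechanism. Their exceptional case with several brokers requires exactly three objects.

\begin{fact}[Pycia and \"Unver]
Consider a group strategyproof and efficient mechanism with equally many agents and objects, at least four of each. One can assign each object a controlling agent, and designate at most one object $e$ as brokered, so that the following hold. The controller $b$ of $e$, called the broker, controls no other object, and:
\begin{enumerate}[label=(F\arabic*)]
\item If each agent in a cycle of distinct agents ranks first an object controlled by the next, and the cycle is not $b$ alone, then each receives that object.
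\item If every agent ranks $e$ first, then $b$ does not receive $e$.
\end{enumerate}
\end{fact}

By (F1), every object other than $e$ is owned by its controller. Also, $\{(a,e),(b,x)\}$ is secure whenever $a$ owns $x\ne e$. If $e$ has an owner, then (S) and (F2) show that this owner equals every such $a$, so he owns all the objects. In that case declare him the controller of everything, with no broker. With this convention, an object is brokered exactly when it has no owner.

The next lemma recovers the consistency conditions of \citet{pycia2017} in the form I need.

\begin{lemma}\label{lem:broker}
Suppose that in $\varphi_\sigma$, agent $b$ brokers $e$ and agent $a$ owns $x$.
\begin{enumerate}[label=(\roman*)]
\item If $a$ ranks $e$ first, then $e$ is not in $b$'s menu.
\item Let $\tau$ be secure for $\varphi_\sigma$, contain neither $a$ nor $b$, and leave at least four agents. Then in $\varphi_{\sigma\cup\tau}$, either $b$ brokers $e$ or $a$ owns $e$. In the second case, $b$ owns $x$ once $a$ is matched to $e$.
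\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $b$ receives $e$. By the menu property, we may assume that he ranks $e$ first and $x$ second. Fix the reports of $a$ and $b$. Whatever the others report, $e$ goes to $a$ or $b$. Indeed, $x$ is in $b$'s menu by (F1). So if $b$ does not receive $e$, he receives $x$, and the matching is the one obtained when he ranks $x$ first, which gives $e$ to $a$. Thus $e$ is never in another agent's menu. The other agents can therefore move $e$ to the top, one at a time, without changing the matching. This contradicts (F2).

(ii) By (S), in $\varphi_{\sigma\cup\tau}$ agent $a$ still owns $x$ and $\{(a,e),(b,x)\}$ is still secure. If $e$ has a broker $b'$, then $\{(a,e),(b',x)\}$ is also secure, so $b'=b$ by (S). If $e$ has an owner, he is $a$ or $b$ by (S), and he is not $b$ by (i). The last claim follows from (S).
\end{proof}

The following procedure computes $\varphi(P)$ in \textit{phases}. Control always refers to the current residual mechanism. A phase begins with any owned object $x_0$, its \textit{opening object}, whose owner $a_1$ is \textit{called}. During the phase, the called but unmatched agents form a chain
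\[
x_0\to a_1\to x_1\to a_2\to\cdots\to x_{\ell-1}\to a_\ell,
\]
where $a_h$ controls $x_{h-1}$ and, for $h<\ell$, points to $x_h$. An owner points to his favorite remaining object. A broker points to his favorite remaining object other than the one he brokers. At each step, $a_\ell$ points to some object $y$.
\begin{enumerate}
\item If the controller of $y$ is not in the chain, he is called and appended to it.
\item If the controller is $a_h$, then $a_h,\dots,a_\ell$ are matched to the objects they point to and leave. The phase ends if the chain is now empty.
\item If step 2 leaves a chain $x_0\to a_1\to e\to b$ in which $a_1$ has become the owner of the formerly brokered object $e$, then $a_1$ is matched to $e$ and the chain becomes $x_0\to b$.
\end{enumerate}
As soon as at most three agents are unmatched, these steps stop. Those \textit{leftover} agents are called in a fixed order if they have not yet been called, are matched as $\varphi$ prescribes, and are counted in the current phase.

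\begin{lemma}\label{lem:phases}
For any choice of opening objects, the procedure is well defined and produces $\varphi(P)$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Each agent is called once and is matched in the phase in which he is called. The next agent called depends only on the opening objects and the pointing so far.
\item An agent weakly prefers the object he points to over the opening object. He does not point elsewhere until that object is assigned.
\item Each agent prefers his assignment to every object assigned in a later phase.
\item If an agent points to the opening object, the whole chain is matched.
\end{enumerate}
\end{lemma}

\begin{proof}
A cycle removed in step 2 is not the broker alone, so it is secure by (F1). It is also part of the true outcome. If it contains no broker, this is (F1). If it contains the broker, his predecessor in the cycle is an owner who ranks $e$ first. By Lemma~\ref{lem:broker}(i), the broker can then move $e$ to the bottom without changing the matching, and (F1) applies.

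After the removal, the owners left in the chain keep their objects by (S). Suppose that a broker left in the chain ceases to broker $e$. By Lemma~\ref{lem:broker}(ii), every other agent left in the chain now owns $e$, so there is only one such agent. The chain is then $x_0\to a_1\to e\to b$. Step 3 gives $a_1$ his favorite remaining object, which he owns, and makes $b$ the owner of $x_0$.

The chain thus keeps its stated form, and its first agent always owns $x_0$. This gives (a) and (d). For (b) and (c), the only object an agent ever passes over is one that he brokers. That object is not $x_0$. He brokers it until it is assigned, either in his own cycle or in step 3.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:gsp}}

\begin{proof}
The bound is trivial if $A<2n$. Otherwise set $\eta=\sqrt{n/(2A)}\le1/2$. Let $\nu$ attain the maximum in the definition of $A$, and put $v_i=r_{\nu(i)}(i)$. I construct a random profile by fixing each agent's ranking when he is called.

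The construction maintains a bijection that gives each agent a \textit{target}, initially $\nu(i)$. An agent is \textit{intact} if his target has never changed. His \textit{value} is $v_i$ if he is intact and $0$ otherwise.

At the start of a phase, let $j_1$ and $j_2$ be the remaining agents with the lowest and second-lowest values. At most one object has no owner. Let $j=j_1$ if the target of $j_1$ is owned, and $j=j_2$ otherwise. Open the phase with the target of $j$. Whenever an agent $i\notin\{j_1,j\}$ is called into the chain, toss a coin that lands heads with probability $\eta$. On heads, exchange the targets of $i$ and $j$. Just before such an exchange, the value of $j$ is at most that of $i$. After the toss, if there is one, the called agent is given a ranking with the already assigned objects first, his target next, and the other objects last. Agents first called as leftovers receive rankings of the same form.

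By induction, every agent in the chain points to his target, and every agent other than the leftovers receives it. This includes a broker, since the brokered object is his predecessor's target and so is not his own. By Lemma~\ref{lem:phases}(d), the whole chain is matched as soon as $j$ is called or a coin lands heads. In particular, no target changes after the agent's ranking has been fixed.

Let $t_i$ be the place of $i$ in the order of calls, and let $T_i$ be the place of the last call in his phase. Apart from $j_1$ and at most three leftovers, each call empties the chain with conditional probability at least $\eta$. Hence
\[
\E[T_i-t_i]\le 1/\eta+4 .
\]
Put $y_i=(v_i-t_i)^+$, where $z^+=\max\{z,0\}$. In every realization, $\sum_iy_i\ge\sum_i(v_i-t_i)=A$.

Every agent called after $T_i$ envies $i$. So if $i$ stays intact and is not a leftover, the number of agents who justifiably envy him is at least $(v_i-T_i)^+\ge y_i-(T_i-t_i)$.

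It remains to bound the sum of $y_i$ over the other agents. The leftovers contribute at most $3n$. Consider an exchange between $i$ and $j$. If $j$ was intact just before it, then so was $i$, and $v_j\le v_i$. Since $t_j>t_i$, this gives $y_j\le y_i$. Thus the agents who cease to be intact in this exchange contribute at most $2y_i$. Since $y_i$ is determined before $i$'s coin is tossed, all exchanges together contribute at most $2\eta\E\sum_iy_i$ in expectation. Therefore
\[
\E N(\varphi(P),P)\ \ge\ (1-2\eta)A-n(1/\eta+4)-3n\ =\ A-\sqrt{8nA}-7n .
\]
Some realized profile attains at least this number.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Let $\Phi$ denote the max-min in the statement. Proposition~\ref{prop:dual} gives $\Phi\le A$. I show that $A=O(\Phi+n)$, where all implied constants are absolute.

Let $\delta=10^{-4}$, and let $u_i$ be the $\lceil\delta n\rceil$-th largest of the ranks $(r_s(i))_{s\in S}$. Then $r_s(i)\ge u_i$ for at least $\delta n$ objects, and $r_s(i)>u_i$ for fewer than $\delta n$ objects. Sort the agents by increasing $u_i$, and let $t_i$ be the place of $i$. Among bijections from $I$ to $\{1,\dots,n\}$, this one minimizes $\sum_i|t_i-u_i|$. Choose a matching $\nu$ to maximize
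\[
M=\sum_i m_i,\qquad m_i=(r_{\nu(i)}(i)-t_i)^+ .
\]
Since $M\ge A$, it suffices to bound $M$.

\medskip
\noindent\textit{Step 1: the $u_i$ are not too small on average.} Let $\Delta=n(n+1)/2-\sum_iu_i$. I claim that
\begin{equation}\label{eq:defect}
\Delta\le4\delta\Big(M+\sum_i|t_i-u_i|\Big).
\end{equation}
Assume $\Delta>0$. Join $i$ to $s$ by an edge of weight $r_s(i)-u_i$ whenever this is positive. The edges at each object weigh at least $\Delta$ in total, because $\sum_i(r_s(i)-u_i)=\Delta$. Agents have degree below $\delta n$, so at least $n/2$ objects have degree at most $2\delta n$. Putting mass $1/(2\delta n)$ on each edge at these objects gives a fractional matching of weight at least $\Delta/(4\delta)$. The bipartite matching polytope is integral, so some partial matching weighs at least as much. But every partial matching weighs at most $M+\sum_i|t_i-u_i|$. This proves \eqref{eq:defect}.

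\medskip
\noindent\textit{Step 2: a common ranking.} Place the objects in positions $1,\dots,n$ uniformly at random. Call an integer $g$ with $1\le g<u_i$ \textit{deficient} for $i$ if fewer than $\delta g/16$ of the odd positions in $(u_i-g,\ u_i-3g/4]$ hold an object with $r_s(i)\ge u_i$. Let $X_i$ be the largest deficient $g$, or $0$ if there is none. For $g\ge32$, the interval contains at least $g/8-1\ge3g/32$ odd positions. By \eqref{eq:tail}, such a $g$ is deficient with probability at most $\exp(-\delta g/192)$. Hence $\E X_i=O(1)$.

Divide the agents with $m_i>50$ into ten groups according to $t_i$ modulo $10$, and select the group with the largest sum of $m_i$. Let $R$ consist of those of its members for whom $\nu(i)$ is in an even position. Each member is in $R$ with probability at least $1/3$, so
\begin{equation}\label{eq:R}
\E\sum_{i\in R}m_i\ge(M-50n)/30 .
\end{equation}
Now rearrange the objects in even positions so that the final positions $p(s)$ satisfy
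\begin{equation}\label{eq:window}
t_i+m_i/10<p(\nu(i))\le t_i+m_i/5\qquad\text{for all } i\in R .
\end{equation}
This can be done greedily, in increasing order of $m_i$. The interval for $i$ lies within $[1,n]$ and contains at least $m_i/20-1$ even positions. An earlier agent $j$ can have used one of them only if $t_i-m_i/10<t_j<t_i+m_i/5$. Since $t_j-t_i$ is a nonzero multiple of $10$, there are at most $3m_i/100$ such agents. This is less than $m_i/20-1$ because $m_i>50$. The rearrangement does not affect any $X_i$.

\medskip
\noindent\textit{Step 3: the profile.} Put $w(i,s)=(r_s(i)-p(s))^+$. Let agent $i$ rank objects by increasing score
\[
p(s)-\tfrac12w(i,s),
\]
breaking ties arbitrarily. Take an efficient matching $\mu$ with at most $\Phi$ cases of justified envy. Write $p_i=p(\mu(i))$, $w_i=w(i,\mu(i))$ and $F=\sum_iw_i$.

Say that $j$ \textit{skips} $i$ if $p_j>p_i$ but $j$ does not envy $i$. In that case $p_j-w_j/2\le p_i$. So $j$ skips at most $w_j/2$ agents, and there are at most $F/2$ skips in total. At least $w_i$ of the agents who outrank $i$ at $\mu(i)$ hold positions after $p_i$. Each of them either justifiably envies $i$ or skips him. Hence $\Phi\ge F-F/2$, or
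\begin{equation}\label{eq:F}
F\le2\Phi .
\end{equation}
Efficiency enters through the following observation.
\begin{itemize}
\item[$(*)$] If $p_i<p(s)\le p_i+g/4$, $r_s(i)\ge p_i+g$ and $w_i<g/4$, then the holder of $s$ skips $i$.
\end{itemize}
Indeed, $i$'s score for $s$ is at most $p_i+g/4-3g/8=p_i-g/8$. This is less than his score $p_i-w_i/2$ for $\mu(i)$. So $i$ envies the holder of $s$, who by efficiency cannot envy $i$.

\medskip
\noindent\textit{Step 4: the positions $p_i$ are close to the $u_i$.} Suppose that $g=u_i-p_i>X_i$. Then $g$ is not deficient for $i$. By $(*)$, either $g\le4w_i$ or $i$ is skipped at least $\delta g/16$ times. Summing over agents gives
\begin{equation}\label{eq:U}
U:=\sum_i(u_i-p_i)^+\le\sum_iX_i+(4+8/\delta)F .
\end{equation}
Let $H=\sum_i|p_i-u_i|$, which equals $2U+\Delta$. By the choice of the $t_i$, we have $\sum_i|t_i-u_i|\le H$. So \eqref{eq:defect} gives $H\le2U+4\delta(M+H)$, and hence $H\le3U+5\delta M$. It follows that
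\begin{equation}\label{eq:close}
\sum_i|p_i-t_i|\le2H\le6U+10\delta M .
\end{equation}

\medskip
\noindent\textit{Step 5: conclusion.} Take $i\in R$ with $|p_i-t_i|\le m_i/20$, and set $g=t_i+m_i-p_i\ge19m_i/20$. Then $r_{\nu(i)}(i)=p_i+g$, and \eqref{eq:window} gives
\[
m_i/20<p(\nu(i))-p_i\le t_i-p_i+m_i/5\le g/4 .
\]
By $(*)$, either $w_i\ge g/4\ge m_i/5$, or the holder $j$ of $\nu(i)$ skips $i$, in which case $w_j\ge m_i/10$. Thus every $i\in R$ satisfies $m_i\le20|p_i-t_i|+5w_i+10w_j$, where $j$ holds $\nu(i)$. These holders are distinct, so \eqref{eq:close} gives
\[
\sum_{i\in R}m_i\le120U+200\delta M+15F .
\]
Take expectations and use \eqref{eq:R}, \eqref{eq:F} and \eqref{eq:U}. Since $200\delta=1/50$,
\[
\frac{M-50n}{30}\le\frac M{50}+O(\Phi+n).
\]
Hence $A\le M=O(\Phi+n)$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:kemeny}}

\begin{proof}
Part (i) is the computation in \citet[Theorem 1]{hamdan2026a}, with an inequality in place of an equality. Relabeling the objects in all rankings relabels the outcome of SD in the same way. So under a neutral prior, each agent's assignment is uniform on $S$. Only later agents can envy him, so $\SD_\rho$ has at most $\kappa(\rho)$ expected cases.

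For part (ii), set
\[
\eta=\varepsilon/4,\qquad L=\lceil40\eta^{-1}\ln n\rceil,\qquad k=\lceil L/\eta\rceil,\qquad B=5kL^2,\qquad D=3B .
\]
Then $D=O(\varepsilon^{-4}\log^3n)$. Assume $D<n$, since otherwise $\kappa\le nD$ and any neutral prior will do.

\medskip
\noindent\textit{Step 1: the prior.} Draw a uniformly random bijection $\pi$ from positions $\{1,\dots,n\}$ to objects. The \textit{class} of a position is its residue modulo $k$. Each agent independently draws a type. With probability $\eta$ he is \textit{plain} and has no class. Otherwise his type is a uniformly chosen class. He ranks positions, and hence objects, by increasing score. The score of position $p$ is $p-D-\frac12$ if $p$ is in his class, and $p$ otherwise. This defines a neutral prior $Q$. Every agent prefers position $p$ to position $p'$ when $p'>p+D$.

Run $\varphi$ in phases. Call the two lowest positions remaining at the start of a phase its \textit{leading} positions. Open the phase with the lower one if its object is owned, and with the other one if not. By Lemma~\ref{lem:phases}(b),
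\begin{itemize}
\item[$(**)$] an agent points only to positions in his own class or to leading positions.
\end{itemize}
So a phase contains at most five plain agents, including leftovers.

Let $i_t$ be the $t$-th agent called, $\theta_t$ his type, and $p_t$ the position he receives. The identity of $i_t$ is determined by $\pi$ and $\theta_1,\dots,\theta_{t-1}$. Hence the types $\theta=(\theta_1,\dots,\theta_n)$ are independent draws from the type distribution, and they are independent of $\pi$.

Let $\mathcal E$ be the following event, which depends only on $\theta$:
\begin{enumerate}[label=(E\arabic*)]
\item Any $L$ consecutive calls include at least six plain agents.
\item For every class and every $m$, any $m$ consecutive calls include at most $m/k+L$ agents of that class.
\end{enumerate}
By \eqref{eq:tail}, (E1) fails for a given interval with probability at most $e^{-\eta L/8}\le n^{-5}$. A count $X$ in (E2) satisfies
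\[
\E e^{\eta X}\le\exp\big(m(1-\eta)(e^\eta-1)/k\big)\le e^{\eta m/k},
\]
so it exceeds $m/k+L$ with probability at most $e^{-\eta L}\le n^{-40}$. A union bound gives $\mathbb P[\mathcal E]\ge1-2n^{-4}$. On $\mathcal E$, every phase has fewer than $L$ calls.

\medskip
\noindent\textit{Step 2: on $\mathcal E$, we have $|p_t-t|\le B$ for all $t$.} Write $p=p_t$. Recall from Lemma~\ref{lem:phases}(c) that nobody envies an agent from a later phase. An agent who holds a position $p_0$ outside his class prefers all lower positions. So his phase ends no earlier than call $p_0$.

Let $h\ge0$ be the least integer such that $p_0=p-hk$ is either nonpositive or held by an agent who is not of its class. If $h=0$, the preceding remark gives $p<t+L$. Otherwise, the holders of $p_0+k,\dots,p$ are $h$ agents of the class of $p$. Each is $i_t$ or is envied by $i_t$, so each is called before $t+L$. Each is also called after $p_0-L$. This is trivial if $p_0\le0$, and otherwise holds because he envies the holder of $p_0$. By (E2), $hk\le t-p_0+2L+kL$. In either case,
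\[
p_t\le t+3kL .
\]

This upper bound, applied to the earliest calls, shows that at least $p-1-3kL$ of the positions below $p$ go to agents called before call $p$. Every plain agent called at or before $t-L$ belongs to an earlier phase than $i_t$, so he also holds a position below $p$. Hence the calls from $p$ to $t-L$ include at most $3kL$ plain agents. By (E1), there are fewer than $L(3kL+1)$ such calls. Therefore $t-p\le3kL^2+2L\le B$.

In particular, on $\mathcal E$, agent $i_u$ envies $i_t$ whenever $u>t+5B$, because then $p_u>p_t+D$.

\medskip
\noindent\textit{Step 3: most agents receive an object that has not influenced the procedure.} Say that a position, and its object, is \textit{inspected} when it becomes leading or is pointed to. Given $\theta$, Lemma~\ref{lem:phases}(a) shows that the course of the procedure, up to and including the choice of the next position to inspect, is determined by the objects inspected so far. So each newly inspected object is uniform among the uninspected ones. List the objects in order of first inspection, followed by any others in order of position. This list is a uniformly random ordering of $S$.

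Fix $t\le n-D$. Let $\mathcal C_t$ be the event that $\theta_t$ is a class, that $\theta_u\ne\theta_t$ whenever $0<|u-t|<L$, and that neither leading position in the phase of $i_t$ belongs to class $\theta_t$. Then
\begin{equation}\label{eq:clean}
\mathbb P[\mathcal C_t\mid\pi,\theta_1,\dots,\theta_{t-1}]\ge1-\eta-2L/k\ge1-3\eta .
\end{equation}

Suppose that $\mathcal E\cap\mathcal C_t$ holds. Let $q$ be the lowest position of class $\theta_t$ remaining at the start of the phase. By Step 2, positions assigned in earlier phases are at most $t+B$, so $q$ exists and $q\le t+B+k$. Also by Step 2, all remaining positions are at least $t-L-B$. Since $2B+k+L\le D$, position $q$ is $i_t$'s favorite among them.

By $(**)$, no other agent in the phase points to $q$. In particular, $q$ is still available when $i_t$ is called, and he does not broker it, since a broker's predecessor points to the brokered object. The phase is not the last, as $n-t\ge L$. Therefore $i_t$ points to $q$ and receives it.

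Position $q$ is uninspected until $i_t$ points to it. Indeed, positions pointed to in earlier phases have been assigned, and earlier leading positions that remain are still leading. Moreover, at most $t+1$ positions have been inspected before this moment. These are the two leading positions, the assignment of each matched agent, and at most one unassigned position for each agent ahead of $i_t$ in the chain.

Finally, the event $\mathcal E\cap\mathcal C_t$ is determined by $\theta$ and the inspections before this moment. Conditional on this information and on that event, $i_t$'s assignment is uniform on a set of at least $n-t-1$ uninspected objects.

\medskip
\noindent\textit{Step 4: counting.} Let $f(j,i)$ be the fraction of all objects at which $j$ outranks $i$. Define
\[
Y_t=\sum_{u>t}f(i_u,i_t),\qquad Z_t=\#\{u>t: i_u\succ_{\pi(p_t)}i_t\}.
\]
In every realization, $\sum_tY_t=\kappa(\rho)\ge\kappa$, where $\rho$ is the order of calls.

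Let $\mathcal G$ be the event that, for all $i$, $j$ and $m$, agent $j$ outranks $i$ at no fewer than $(1-\eta)mf(j,i)-L$ of the last $m$ objects in the inspection list. By \eqref{eq:tail} and the inequality $(x+y)^2\ge4xy$, each of these conditions fails with probability at most $e^{-2\eta L}$. So $\mathbb P[\mathcal G]\ge1-n^{-4}$.

The set of agents called after $i_t$ is known when he is called. By Step 3, on $\mathcal E\cap\mathcal C_t$ the conditional expectation of $Z_t$ is a sum of $n-t$ fractions, one for each of these agents. Each is the fraction of uninspected objects at which that agent outranks $i_t$. This sum is nonnegative, and on $\mathcal G$ it is at least
\[
(1-\eta)Y_t-\frac{L(n-t)}{n-t-1}\ge(1-\eta)Y_t-2L .
\]
Since $Y_t\le n$ and $\mathcal E\cap\mathcal G$ fails with probability at most $3n^{-4}$,
\[
\E[\one_{\mathcal E\cap\mathcal C_t}Z_t]
\ \ge\ (1-\eta)\E[\one_{\mathcal C_t}Y_t]-2L-1
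\ \ge\ (1-4\eta)\E Y_t-2L-1 .
\]
The last inequality uses \eqref{eq:clean} and the fact that $Y_t$ is determined by $\pi,\theta_1,\dots,\theta_{t-1}$.

By Step 2, on $\mathcal E$ at least $Z_t-5B$ agents justifiably envy $i_t$. Sum over $t\le n-D$, noting that the omitted $Y_t$ total at most $nD$. This gives
\[
\E_QN(\varphi(P),P)\ \ge\ (1-4\eta)\kappa-n(D+5B+2L+1)
\ =\ (1-\varepsilon)\kappa-O(\varepsilon^{-4}n\log^3n).\qedhere
\]
\end{proof}

\end{document}
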